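\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}

\begin{document}
\title{A positivity principle of all orders for extremes of\\ dependent normal samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Consider finitely many jointly normal variables with arbitrary means, arbitrary dependence and variances at most one. We prove that the probability of finding two of them within $a$ of the maximum and with covariance below $-\eps$ is at most $C_\eps a$, where the constant depends on $\eps$ alone. More generally, outside an event of probability at most $C_{k,\eps}a^k$, all such covariances can be removed by partialling out $k-1$ linear factors. The exponent $k$ is optimal for $\eps<k^{-2}$. For these $\eps$ and standard normal samples, it gives the exact worst-case order $b^{-k}$ under Hall's normalization of powered extremes at level $b$. We deduce a form of Talagrand's positivity principle which needs no perturbation and has the optimal rate in the inverse temperature. We also deduce a dimension-free error bound for Slepian's inequality when its hypothesis fails only at covariances below $-\eps$.

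{\bf Keywords.}~~Convergence rate; near-maxima; normal comparison; positivity principle; powered extremes.

{\bf MSC:}~~Primary 60G70; 60G15; secondary 60E15; 82B44
\end{quote}

\section{Introduction}\label{sec1}

Let $X_1,\ldots,X_n$ be jointly normal with covariances $r_{ij}$, and write $M_n$ for the largest of them. For an independent standard sample, Hall (1980) proved that for each power index $t>0$
\begin{equation}\label{hall}
\lim_{n\to\infty}\P\big(|M_n|^t\le c(b_n)x+d(b_n)\big)=\exp(-e^{-x}),\qquad x\in\R,
\end{equation}
where $b_n>0$ solves $2\pi b_n^2e^{b_n^2}=n^2$ and
\begin{equation}\label{cd}
c(b)=tb^{t-2}-2b^{-2}\I{t=2},\qquad d(b)=b^t-2b^{-2}\I{t=2}.
\end{equation}
He also found the leading error term. Zhou and Ling (2015) computed the next term and treated densities, and they suggested studying the other upper order statistics.

When dependence is allowed, negative correlations are repeatedly found to be harmless. The limit \eqref{hall} persists for stationary sequences under the condition of Berman (1964), and the rate at which they approach the independent case is governed by the largest \emph{positive} correlation (Rootz\'en (1983)). In bivariate arrays, negatively correlated components have asymptotically independent maxima; see Hashorva et al.\ (2014) and Zhou and Peng (2016) for expansions in such arrays. The reason is a union bound. In a standard sample, the expected number of pairs with $r_{ij}\le-\eps$ which both exceed $b$ is at most
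\begin{equation}\label{union}
n^2\exp\big(-b^2/(1-\eps)\big),
\end{equation}
and this tends to zero at $b=b_n$. Under strong dependence, however, the maximum may lie far below $b_n$, and then \eqref{union} says nothing.

Several results on near-maxima apply under strong dependence. Chatterjee (2014) and Ding et al.\ (2015) showed that a superconcentrated maximum is accompanied by many almost orthogonal near-maxima. Ota (2026) bounded the size of the set of near-maximizers in terms of the expected maximum. Comparison and anti-concentration bounds for $M_n$ were given by Chatterjee (2005) and Chernozhukov et al.\ (2015); their constants grow with $\log n$ or with the expected maximum. These results do not exclude negatively correlated near-maxima.

The closest earlier result is the positivity principle of Talagrand (2003), in the abstract form of Panchenko (2007). There a measure on a sphere is tilted by a large Gaussian field built from all tensor powers, with randomly chosen coefficients. The field enforces the Ghirlanda--Guerra identities, and these imply that two points drawn from the tilted measure rarely have a markedly negative inner product.

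The aim of this paper is to show that positivity is a property of every normal vector, and to find the order of the probability with which it fails. With variances at most one, we prove that
\begin{equation}\label{first}
\P\big(\text{there are $i,j$ with }X_i,X_j\ge M_n-a\text{ and }r_{ij}<-\eps\big)\le C_\eps\,a .
\end{equation}
The bound covers all pairs at once and involves neither $n$ nor $\E M_n$. It is the first of a sequence of bounds: each further factor needed to explain the negative covariances among the extremes costs a further power of $a$. These are statements about orders of magnitude, and we do not determine the best constants.

Section \ref{sec2} states this theorem and its consequences. Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}

Unless more is assumed, $X=(X_1,\ldots,X_n)$ is a possibly singular normal vector with arbitrary means and $r_{ii}\le1$. Throughout, $\eps\in(0,1]$, $k\ge1$ is an integer, and
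\[
A_a=\{i:\ X_i\ge M_n-a\},\qquad a>0.
\]
For a fixed index set $I$, let $q_\eps(I)$ be the least $q\ge0$ for which there are linear combinations $Y_1,\ldots,Y_q$ of $X_1,\ldots,X_n$ with
\begin{equation}\label{defq}
\operatorname{Cov}(X_i,X_j\mid Y_1,\ldots,Y_q)\ge-\eps\qquad\text{for all }i,j\in I.
\end{equation}
This is a nonrandom, nondecreasing set function determined by $(r_{ij})$, which we evaluate at random sets. Since $q_\eps(I)\ge1$ means that $r_{ij}<-\eps$ for some $i,j\in I$, the case $k=1$ of the following theorem is \eqref{first}.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, with $C_{k,\eps}=\exp(Ck^4\eps^{-4})$, every normal vector with variances at most one satisfies
\[
\P\big(q_\eps(A_a)\ge k\big)\le C_{k,\eps}\,a^k,\qquad a>0.
\]
If $\eps<k^{-2}$, there is a standard normal sample of size $k+1$ for which this probability is at least $c_ka^k$ for all $a\le1$, with $c_k>0$.
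\end{theorem}

\begin{remark}
(1) The condition $r_{ij}<-\eps$ in \eqref{first} cannot be replaced by $r_{ij}\le0$. For an independent standard sample and fixed $a$, the set $A_a$ has at least two elements with probability tending to one as $n\to\infty$.

(2) We do not know whether $C_{k,\eps}$ can be taken polynomial in $1/\eps$.
\end{remark}

For powered extremes of a dependent sample, the relevant level $b$ need not be $b_n$, so we leave it free. With $c(b)$ and $d(b)$ as in \eqref{cd}, put for large $b$
\[
u_b(x)=\big(c(b)x+d(b)\big)^{1/t},\qquad I_b(x)=\{i:\ X_i>u_b(x)\}.
\]

\begin{theorem}\label{powered}
Fix $t>0$ and $x<y$. Let $\pi_k(b)$ be the supremum, over all $n$ and all correlation matrices of a standard normal sample, of
\[
\P\big(|M_n|^t\le c(b)y+d(b),\ \ q_\eps(I_b(x))\ge k\big).
\]
Then $\limsup_{b\to\infty}b^k\pi_k(b)\le C_{k,\eps}(y-x)^k$. If $\eps<k^{-2}$, then also $\liminf_{b\to\infty}b^k\pi_k(b)>0$.
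\end{theorem}

Our next result concerns Gibbs measures. As the means are arbitrary, it covers any reference measure on the index set.

\begin{theorem}\label{gibbs}
Let $X$ be as in Theorem \ref{main}, and let $\beta>0$ and $\nu\ge2$. Given $X$, draw $J_1,\ldots,J_\nu$ independently, choosing $i$ with probability proportional to $e^{\beta X_i}$. Then
\[
\P\big(q_\eps(\{J_1,\ldots,J_\nu\})\ge k\big)\le e\,C_{k,\eps}\Big(\frac{\log\nu}{\beta}\Big)^k .
\]
In particular,
\begin{equation}\label{pos}
\P(r_{J_1J_2}<-\eps)\le 2C_{1,\eps}/\beta .
\end{equation}
\end{theorem}

\begin{remark}
For $\eps<1$ the order $1/\beta$ is attained, as $\beta\to\infty$, by $X=(\xi,-\xi)$ with $\xi$ standard normal. In the setting of Panchenko (2007), for finitely supported measures, \eqref{pos} says that the linear term of the field suffices, with a fixed coefficient. For a Gaussian Hamiltonian on a finite set with variances at most $N$, at any fixed temperature, it says that two replicas have covariance below $-\eps N$ with probability $O(N^{-1/2})$.
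\end{remark}

We turn to the distribution function of the maximum. The inequality of Slepian (1962) states that increasing the covariances, with means and variances fixed, makes $M_n$ stochastically smaller. Up to a dimension-free error, this hypothesis need not be checked at covariances below $-\eps$.

\begin{theorem}\label{compare}
Let $X$ and $X'$ be normal vectors with the same means and the same variances, all at most one. Denote their covariances by $r_{ij},r'_{ij}$ and their maxima by $M_n,M_n'$. Suppose that $r'_{ij}\ge r_{ij}$ whenever $r_{ij}\ge-\eps$. Then
\[
\int_{\R}\big(\P(M_n'>u)-\P(M_n>u)\big)_+\,du\le C_{1,\eps}\max_{i,j}\,(r_{ij}-r'_{ij})_+ .
\]
\end{theorem}

\begin{remark}
If the two matrices differ only at entries which are below $-\eps$ in both, the Wasserstein distance $W_1(M_n,M_n')$ is therefore at most $2C_{1,\eps}\max|r_{ij}-r'_{ij}|$. No dimension-free bound holds for changes in nonnegative correlations. Indeed, for standard samples with $r_{ij}=\rho\in(0,1)$ and $r'_{ij}=0$ for $i\ne j$, we have $\E M_n'-\E M_n\sim(1-\sqrt{1-\rho})\,b_n$.
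\end{remark}

Finally, under symmetry and a moment condition on the correlations, positivity extends far below the maximum.

\begin{theorem}\label{homog}
Let $X$ be a standard normal sample whose law is invariant under a transitive group of permutations of the indices. Suppose that $n^{-1}\sum_{j}\exp(\lambda^2r_{1j})\le2$ for some $\lambda\ge8/\eps$. Then, with $a=\eps^2\lambda/64$,
\[
\P\big(r_{ij}\le-\eps\text{ for some }i,j\in A_a\big)\le e^{-a^2/8}.
\]
\end{theorem}

\begin{remark}
Consider the pure $p$-spin model with odd $p\ge3$. The index set is $\{-1,1\}^N$ and the correlation is $R^p$, where $R=\sigma\cdot\sigma'/N$. For uniform $\sigma'$ we have $\E e^{\lambda^2R^p}\le\E e^{\lambda^2R^2}\le(1-2\lambda^2/N)^{-1/2}$, so $\lambda=\sqrt N/2$ is admissible once $N\ge256\eps^{-2}$. Hence, with probability at least $1-\exp(-2^{-17}\eps^4N)$, any two configurations within $\eps^2\sqrt N/128$ of the maximum have $R^p>-\eps$. This depth has the same order as the maximum itself.
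\end{remark}

\section{Proofs}\label{sec3}

We begin with six lemmas. Lemmas \ref{order}--\ref{scale} show that negatively correlated pairs lie deep on average, unless the maximizer is aligned with some fixed direction. Lemma \ref{explore} finds these directions scale by scale. Lemmas \ref{simplex} and \ref{volume} estimate the chance of a near-tie along them.

Write $X_i=\ell_i(g)$, where $\ell_i(x)=\mu_i+\ip{v_i}{x}$, $|v_i|\le1$, and $g$ is standard normal in the Euclidean space $H$ spanned by the $v_i$. Thus $r_{ij}=\ip{v_i}{v_j}$. Put
\[
M(x)=\max_i\ell_i(x),\qquad A_a(x)=\{i:\ \ell_i(x)\ge M(x)-a\}.
\]
For a subspace $S$, let $P_S$ and $\Pi_S$ be the orthogonal projections onto $S$ and $S^\perp$. By \eqref{defq}, $q_\eps(I)$ is the least dimension of a subspace $L\subset H$ such that $\ip{\Pi_Lv_i}{\Pi_Lv_j}\ge-\eps$ for all $i,j\in I$. The depth of a set $B$ of ordered pairs is
\[
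D_B(x)=M(x)-\max_{(i,j)\in B}\min\big(\ell_i(x),\ell_j(x)\big).
\]
It is nonnegative and $2$-Lipschitz, except that $D_\emptyset\equiv\infty$. Moreover, $D_B(x)\le a$ exactly when both members of some pair in $B$ belong to $A_a(x)$.

We use the Gaussian concentration and Poincar\'e inequalities (Boucheron et al.\ (2013)): if $f$ is $\kappa$-Lipschitz, then
\begin{equation}\label{conc}
\E e^{\theta(f(g)-\E f(g))}\le e^{\theta^2\kappa^2/2}\quad(\theta\in\R),\qquad \operatorname{Var}f(g)\le\kappa^2 .
\end{equation}

The first lemma combines Gaussian interpolation with the positivity of the trace of a product of two convex Hessians, a fact which also underlies the correlation inequality of Hu (1997).

\begin{lemma}\label{order}
Let $f$ and $h$ be convex Lipschitz functions on a Euclidean space, and let $g,g'$ be independent standard normal vectors in it. Then
\[
\E f\big(g-\nabla h(g)\big)\le\E f\big(g'-\nabla h(g)\big).
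\]
\end{lemma}

\noindent\textbf{Proof.}~~Suppose first that $f$ and $h$ are smooth, with bounded derivatives of all positive orders. Put $\Psi(x,y)=f(y-\nabla h(x))$ and $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$. Gaussian integration by parts gives, for $0<\rho<1$,
\[
\frac{d}{d\rho}\E\Psi(g,g_\rho)=\sum_l\E\,\partial_{x_l}\partial_{y_l}\Psi(g,g_\rho)
=-\E\operatorname{tr}\Big(\nabla^2h(g)\,\nabla^2f\big(g_\rho-\nabla h(g)\big)\Big)\le0 .
\]
Comparing $\rho=1$ with $\rho=0$ proves the claim. In general, convolve $f$ and $h$ with a normal density whose variance tends to zero. The smoothed $f$ converges uniformly, and the gradient of the smoothed $h$ converges boundedly and almost everywhere. The inequality passes to the limit. \qed

\begin{lemma}\label{pair}
Let $0<\eta\le1/2$, and let $B$ be a nonempty set of pairs with $\ip{v_i}{v_j}\le-2\eta$. For $\lambda>0$ put
\[
h_B=\max_{(i,j)\in B}\frac{\ell_i+\eta\ell_j}{1+\eta},\qquad
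\Delta=\E M\big(g'-\lambda\nabla h_B(g)\big)-\E M(g),
\]
where $g'$ is an independent copy of $g$. Then $\E D_B(g)\ge\lambda\eta^2/4-\eta\Delta/2$. This does not require the $v_i$ to span the space.
\end{lemma}

\noindent\textbf{Proof.}~~Let $h_B$ be differentiable at $x$, and let $(i,j)$ attain the maximum there. Then $\nabla h_B(x)=(v_i+\eta v_j)/(1+\eta)$, so that
\[
\ip{\nabla h_B(x)}{v_j}\le\frac{-2\eta+\eta}{1+\eta}\le-\frac\eta2 .
\]
From $h_B\ge M-D_B$ and $\ell_i\le M$ we get $\ell_j(x)\ge M(x)-2D_B(x)/\eta$. Therefore
\[
M\big(x-\lambda\nabla h_B(x)\big)\ge\ell_j\big(x-\lambda\nabla h_B(x)\big)\ge M(x)-\frac2\eta D_B(x)+\frac{\lambda\eta}2 .
\]
Take $x=g$ and integrate. By Lemma \ref{order} with $f=M$ and $h=\lambda h_B$, the left-hand side has expectation at most $\E M(g)+\Delta$. \qed

\medskip
From now until the end of the proof of Theorem \ref{main}, we fix
\begin{equation}\label{param}
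\eta=\frac\eps4,\quad K=5k+10,\quad \lambda=\frac{4(K+3)}{\eta^2},\quad \delta=\frac{e^{-\lambda^2/2}}{\lambda},\quad m=\lceil e^K\delta^{-2}\rceil .
\end{equation}
Note that $\log m\le C'k^2\eps^{-4}$ with an absolute constant $C'$. For a subspace $S$, let $D^S$ be the depth $D_B$ of
\[
B=\{(i,j):\ \ip{\Pi_Sv_i}{\Pi_Sv_j}\le-\eps/2\}.
\]

\begin{lemma}\label{scale}
Let $G$ be normal in $H$ with any mean and with covariance $\tau^2P_S+s^2\Pi_S$, where $\tau,s>0$ and $\tau^2\dim S\le s^2$. If $\E\ip{\nabla M(G)}{w}^2\le\delta^2$ for all unit vectors $w\in S^\perp$, then $\E D^S(G)\ge Ks$.
\end{lemma}

\noindent\textbf{Proof.}~~We may assume that $B\neq\emptyset$. Replacing $\ell_i(x)$ by $\ell_i(\E G+sx)/s$, we may also assume that $s=1$ and $G=\xi+\zeta$. Here $\xi\in S$ has $\E|\xi|\le1$, and $\zeta$ is standard normal in $S^\perp$ and independent of $\xi$.

Let $z\in S^\perp$ with $|z|\le\lambda$. By convexity, a change of measure and the Cauchy--Schwarz inequality,
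\[
\E M(G+z)-\E M(G)\le\E\ip{\nabla M(G+z)}{z}
=\E\Big[\ip{\nabla M(G)}{z}\,e^{\ip z\zeta-|z|^2/2}\Big]\le\delta\lambda e^{\lambda^2/2}=1 .
\]
Since $M$ is $1$-Lipschitz, it follows that $\E M(\zeta+z)-\E M(\zeta)\le3$.

Now apply Lemma \ref{pair} to the restrictions of the $\ell_i$ to $S^\perp$, whose gradients are $\Pi_Sv_i$. As $|\nabla h_B|\le1$, the last bound gives $\Delta\le3$. Hence $\E D^S(\zeta)\ge K+3-3\eta/2\ge K+2$. Finally, $\E D^S(G)\ge\E D^S(\zeta)-2\E|\xi|\ge K$. \qed

\medskip
The next construction observes $g$ through adaptively chosen noisy measurements. It borrows from stochastic localization (Eldan (2013)) and from pinning arguments (Montanari (2008)). Put
\[
s_j=2^{-j},\qquad \tau_j=4^{-j}m^{-1/2},\qquad j\ge0 .
\]

\begin{lemma}\label{explore}
On an extension of the probability space there are a filtration $(\F_j)_{j\ge0}$ and $\F_j$-measurable subspaces $S_j$, with $\dim S_j\le jm$, such that the following hold.

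(1) Given $\F_j$, the vector $g$ is normal with covariance $\tau_j^2P_{S_j}+s_j^2\Pi_{S_j}$.

(2) The functions $U_0=0$ and $U_j=\max(D^{S_1},\ldots,D^{S_j})$ satisfy
\begin{equation}\label{decay}
\E\exp\big(-U_j(g)/s_j\big)\le e^2\,8^{-kj},\qquad j\ge0 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~~Suppose that $g$ is conditionally normal with covariance $\Sigma$, and that a positive definite $\Sigma'\le\Sigma$ is determined by the current information. Observe $(\Sigma'^{-1}-\Sigma^{-1})^{1/2}g$ plus a fresh standard normal vector. By Bayes' formula, $g$ is then conditionally normal with covariance $\Sigma'$. We call this reducing the covariance to $\Sigma'$.

\underline{(1) The construction.} Let $\F_0$ be trivial and $S_0=\{0\}$. In round $j\ge1$, start with $S=S_{j-1}$ and reduce the covariance to $\tau_j^2P_S+s_j^2\Pi_S$. Then perform the following step $m$ times. If some unit vector $w\in S^\perp$ satisfies
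\begin{equation}\label{large}
\E\big[\ip{\nabla M(g)}{w}^2\mid\text{current information}\big]>\delta^2,
\end{equation}
choose one measurably, add it to $S$, and reduce the variance in the direction $w$ from $s_j^2$ to $\tau_j^2$. Otherwise do nothing. Let $S_j$ and $\F_j$ be the subspace and the information at the end of the round. This proves (1).

Say that round $j$ fails if all $m$ steps add a vector. The added vectors are orthonormal, so the sum of $\ip{\nabla M(g)}{w}^2$ over them is at most $1$. By \eqref{large} and the tower property, their expected number given $\F_{j-1}$ is at most $\delta^{-2}$. Thus
\begin{equation}\label{fail}
\P(\text{round $j$ fails}\mid\F_{j-1})\le(m\delta^2)^{-1}\le e^{-K}.
\end{equation}
If the round does not fail, no unit vector in $S_j^\perp$ satisfies \eqref{large} at its end. Since $\tau_j^2\dim S_j\le j16^{-j}\le s_j^2$, Lemma \ref{scale} then gives
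\begin{equation}\label{success}
\E\big[D^{S_j}(g)\mid\F_j\big]\ge Ks_j .
\end{equation}

\underline{(2) The decay.} Put $\alpha_j=\E[U_j(g)\mid\F_j]/s_j\in[0,\infty]$. Given $\F_j$, the function $U_j$ is fixed, and it is either $2$-Lipschitz or identically infinite. The conditional covariance of $g$ is at most $s_j^2$ times the identity. So \eqref{conc} yields
\begin{equation}\label{condconc}
\E\big[e^{-\theta U_j(g)/s_j}\mid\F_j\big]\le e^{-\theta\alpha_j+2\theta^2},\qquad\theta>0 .
\end{equation}
For $j\ge1$ let $\alpha_j'=2\,\E[U_{j-1}(g)\mid\F_j]/s_{j-1}$. Then $\alpha_j\ge\alpha_j'$, because $U_j\ge U_{j-1}$. Jensen's inequality and \eqref{condconc} with $\theta=2$ give $\E[e^{-\alpha_j'}\mid\F_{j-1}]\le e^{-2\alpha_{j-1}+8}$. By \eqref{success},
\[
e^{-\alpha_j}\le e^{-\alpha_j'/2}\big(e^{-K/2}+\I{\text{round $j$ fails}}\big).
\]
The Cauchy--Schwarz inequality and \eqref{fail} now show that
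\[
\E\big[e^{-\alpha_j}\mid\F_{j-1}\big]\le2e^{4-K/2}e^{-\alpha_{j-1}}\le8^{-k}e^{-\alpha_{j-1}} .
\]
As $\alpha_0=0$, we obtain $\E e^{-\alpha_j}\le8^{-kj}$. Then \eqref{decay} follows from \eqref{condconc} with $\theta=1$. \qed

\begin{lemma}\label{simplex}
Let $S$ be a subspace of dimension at most $m'$, with a given orthonormal basis. Suppose that $q_\eps(I)\ge k$, and that $\ip{\Pi_Sv_i}{\Pi_Sv_j}>-\eps/2$ for all $i,j\in I$. Then some $k$ of the basis vectors span a subspace $Q$ such that the convex hull of $\{P_Qv_i:i\in I\}$ contains a ball in $Q$ of radius
\[
\rho(m')=\frac1{k!}\Big(\frac{\eps}{8m'}\Big)^{k/2}.
\]
\end{lemma}

\noindent\textbf{Proof.}~~Take any $i_0\in I$. Suppose that $i_0,\ldots,i_l$ have been chosen, with $l<k$. Let $L\subset S$ be spanned by $P_S(v_{i_1}-v_{i_0}),\ldots,P_S(v_{i_l}-v_{i_0})$, and let $y_i$ be the projection of $v_i$ onto $S\cap L^\perp$. Since $\dim L<q_\eps(I)$, there are $i,j\in I$ with
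\[
\ip{y_i}{y_j}+\ip{\Pi_Sv_i}{\Pi_Sv_j}=\ip{\Pi_Lv_i}{\Pi_Lv_j}<-\eps .
\]
Hence $\ip{y_i}{y_j}<-\eps/2$, and $|y_i-y_j|^2\ge-4\ip{y_i}{y_j}>2\eps$. One of $y_i,y_j$ is therefore at distance more than $\sqrt{\eps/2}$ from $y_{i_0}$, and we call its index $i_{l+1}$.

The simplex with vertices $P_Sv_{i_0},\ldots,P_Sv_{i_k}$ has $k$-volume at least $(\eps/2)^{k/2}/k!$. By the Cauchy--Binet formula, its projection onto some coordinate subspace $Q$ of dimension $k$ has volume at least $(\eps/(2m'))^{k/2}/k!$. This projection lies in the unit ball of $Q$, so its surface area is at most $k2^k$. The inradius of a $k$-simplex is $k$ times its volume divided by its surface area, and the claim follows. \qed

\medskip
The last lemma is a quantitative form of the classical fact that the subdifferential of a convex function is large only on a small set; compare Alberti et al.\ (1992).

\begin{lemma}\label{volume}
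Consider finitely many affine functions $\ell_i$ on $\R^k$ with gradients in the unit ball, and let $0<\rho\le1$. The set of $x$ for which the convex hull of $\{\nabla\ell_i:i\in A_a(x)\}$ contains a ball of radius $\rho$ has Lebesgue measure at most $(10a/\rho^2)^k$.
\end{lemma}

\noindent\textbf{Proof.}~~Fix a $\rho/2$-net of the unit ball with at most $(5/\rho)^k$ points. For each $x$ in the set, the convex hull contains the ball of radius $\rho/2$ around some point $z$ of the net. Consequently
\[
M(x')\ge M(x)-a+\ip{z}{x'-x}+\frac\rho2|x'-x|,\qquad x'\in\R^k .
\]
If $x$ and $x'$ correspond to the same $z$, adding the two inequalities gives $|x-x'|\le2a/\rho$. The set is thus covered by $(5/\rho)^k$ cubes of side $2a/\rho$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}~~\underline{(1) The upper bound.} We may assume that $a\le1$. Let $j^*$ be the largest $j\ge0$ with $s_j\ge a$, so that $s_{j^*}<2a$. By \eqref{decay} and Markov's inequality,
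\begin{equation}\label{last}
\P\big(U_{j^*}(g)\le a\big)\le e^3\,8^{-kj^*}\le e^3(2a)^k .
\end{equation}
The rest of the event $\{q_\eps(A_a)\ge k\}$ is covered by the events
\[
\Omega_j=\big\{q_\eps(A_a)\ge k,\ \ U_{j-1}(g)\le a<D^{S_j}(g)\big\},\qquad1\le j\le j^* .
\]

Condition on $\F_j$, and use the added vectors as a basis of $S_j$. Put $\rho_j=\rho(jm)$. For a coordinate subspace $Q\subset S_j$ of dimension $k$, let $\Omega_Q$ be the event that the convex hull of $\{P_Qv_i:i\in A_a\}$ contains a ball of radius $\rho_j$. On $\Omega_j$, Lemma \ref{simplex} applies with $I=A_a$. So $\Omega_Q$ occurs for one of at most $(jm)^k$ subspaces $Q$.

Fix $Q$ and condition further on $\Pi_Qg$. Then $g=x_0+\tau_j\xi$, with $x_0$ fixed and $\xi$ standard normal in $Q$. Denote the density of $\xi$ by $\phi_k$. By Lemma \ref{volume}, the values of $\xi$ for which $\Omega_Q$ occurs have Lebesgue measure at most $(10a/(\rho_j^2\tau_j))^k$.

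The function $f(z)=U_{j-1}(x_0+\tau_jz)/s_{j-1}$ on $Q$ is $1$-Lipschitz or identically infinite, and $f(\xi)\le1$ on $\Omega_j$. At any point $z$ with $f(z)\le1$, Jensen's inequality gives $\int e^{-f}\phi_k\ge\exp(-1-|z|-\sqrt k)$. Hence
\[
\phi_k(z)\le(2\pi)^{-k/2}e^{-|z|^2/2+|z|+1+\sqrt k}\int e^{-f}\phi_k\le e^2\int e^{-f}\phi_k .
\]
Multiply this density bound by the bound on Lebesgue measure, integrate over $\Pi_Qg$, and sum over $Q$. Taking expectations and using \eqref{decay}, we find
\begin{align*}
\P(\Omega_j)&\le e^2(jm)^k\Big(\frac{10a}{\rho_j^2\tau_j}\Big)^k\,\E e^{-U_{j-1}(g)/s_{j-1}}\\
&\le e^4a^k\Big(80\,(k!)^2(8/\eps)^km^{k+3/2}\Big)^k\big(j^{k+1}2^{-j}\big)^k .
\end{align*}
The sum of the last factor over $j\ge1$ is at most $(C''k)^{k(k+1)}$, with $C''$ absolute. Together with \eqref{last} and $\log m\le C'k^2\eps^{-4}$, this proves the upper bound.

\underline{(2) The lower bound.} Let $z_0,\ldots,z_k$ be the unit vertices of a regular simplex centred at the origin of $\R^k$. Then $\sum_iz_i=0$, and $\sum_iz_i\otimes z_i$ is $(k+1)/k$ times the identity. Let $L$ be a subspace of dimension less than $k$ in any Euclidean space containing $\R^k$. We have
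\[
\sum_{i\ne j}\ip{\Pi_Lz_i}{\Pi_Lz_j}=-\sum_i|\Pi_Lz_i|^2\le-\frac{k+1}k .
\]
The sum on the left has $k(k+1)$ terms, so
\begin{equation}\label{regular}
\min_{i\ne j}\ip{\Pi_Lz_i}{\Pi_Lz_j}\le-k^{-2}.
\end{equation}
Take $X_i=\ip{z_i}{\xi}$ with $\xi$ standard normal in $\R^k$. For $\eps<k^{-2}$, the full index set has $q_\eps\ge k$ by \eqref{regular}. It equals $A_a$ when $|\xi|\le a/2$, an event of probability at least $c_ka^k$ for $a\le1$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{powered}.}~~By \eqref{cd}, $u_b(x)=b+x/b+O(b^{-3})$, so that
\[
a:=u_b(y)-u_b(x)\sim(y-x)/b .
\]
On the event in question, $M_n\le u_b(y)$ and hence $I_b(x)\subset A_a$. The upper bound follows from Theorem \ref{main}.

For the lower bound, fix a large $b$ and let $u$ be the midpoint of $[u_b(x),u_b(y)]$. Take $z_i$ and $\xi$ as above. Let $Y_1,\ldots,Y_N$ be independent standard normal variables, independent of $\xi$, and put $\gamma=u/b_N$. For large $N$, consider the standard sample
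\[
X_{i,l}=\sqrt{1-\gamma^2}\,\ip{z_i}{\xi}+\gamma Y_l,\qquad0\le i\le k,\quad1\le l\le N .
\]
As $N\to\infty$, we have $\gamma\to0$ and $\gamma\max_lY_l\to u$ in probability. Choose $N$ so that $4\gamma<k^{-2}-\eps$ and $\P(|\gamma\max_lY_l-u|<a/4)\ge1/2$.

The vector representing $X_{i,l}$ is within $2\gamma$ of $z_i$. So \eqref{regular} gives $q_\eps(\{0,\ldots,k\}\times\{l\})\ge k$ for every $l$. Suppose that $|\gamma\max_lY_l-u|<a/4$ and $|\xi|<a/4$. Then the $k+1$ variables with the maximizing $l$ lie in $(u_b(x),u_b(y))$, and one of them is the maximum of the sample. Therefore $\pi_k(b)\ge\frac12\P(|\xi|<a/4)$, which is of order $b^{-k}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{gibbs}.}~~We use the standard representation of weighted sampling by competing Poisson processes. For each $i$, let $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$ be the points of a unit rate Poisson process, these processes being independent of one another and of $X$. Put
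\[
X_{i,l}=X_i-\beta^{-1}\log\Gamma_{i,l}.
\]
Given $X$, the points $e^{-\beta X_{i,l}}$ form independent Poisson processes with rates $e^{\beta X_i}$. The labels $i$ of the first $\nu$ points of their superposition are therefore distributed as $J_1,\ldots,J_\nu$, and are independent of the positions of these points. The ratio of the first position to the $\nu$th is distributed as the minimum of $\nu-1$ independent uniform variables on $[0,1]$. It exceeds $1/\nu$ with probability $(1-1/\nu)^{\nu-1}\ge1/e$. In that case the $\nu$ largest $X_{i,l}$ are within $a=\beta^{-1}\log\nu$ of their maximum.

These $\nu$ variables all have $l\le\nu$. Given the $\Gamma_{i,l}$, the finite vector $(X_{i,l})_{i\le n,\,l\le\nu}$ is normal, and $X_{i,l}$ is represented by $v_i$. Theorem \ref{main}, applied conditionally, gives
\[
e^{-1}\,\P\big(q_\eps(\{J_1,\ldots,J_\nu\})\ge k\big)\le C_{k,\eps}a^k .
\]
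For \eqref{pos}, take $k=1$ and $\nu=2$, and note that $e\log2<2$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{compare}.}~~Put $\varrho=\max_{i,j}(r_{ij}-r'_{ij})_+$. For $\theta\in[0,1]$, let $X^\theta$ be normal with the common means and with covariances $r^\theta_{ij}=(1-\theta)r_{ij}+\theta r'_{ij}$. Write
\[
F_\beta=\beta^{-1}\log\sum_ie^{\beta X_i^\theta},\qquad p_i=e^{\beta(X_i^\theta-F_\beta)}.
\]
Let $f$ be smooth, with $f'$ compactly supported and $0\le f'\le1$. Since the variances agree, Gaussian interpolation gives
\[
\frac d{d\theta}\E f(F_\beta)=\frac12\sum_{i\ne j}(r'_{ij}-r_{ij})\,\E\Big[\big(f''(F_\beta)-\beta f'(F_\beta)\big)p_ip_j\Big].
\]
A term containing $f'$ can be positive only if $r'_{ij}<r_{ij}$, and then $r^\theta_{ij}\le r_{ij}<-\eps$. By \eqref{pos}, these terms add up to at most
\[
\frac{\beta\varrho}2\,\E\sum_{i,j}p_ip_j\,\I{r^\theta_{ij}<-\eps}\le C_{1,\eps}\,\varrho .
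\]

If $r_{ij}\ne r'_{ij}$ and $0<\theta<1$, then $X_i^\theta-X_j^\theta$ has positive variance, so $p_ip_j\to0$ almost surely as $\beta\to\infty$. By dominated convergence, the integral over $\theta$ of the terms containing $f''$ tends to zero. Since $0\le F_\beta-\max_iX_i^\theta\le\beta^{-1}\log n$, we conclude that
\[
\int_\R f'(u)\big(\P(M_n'>u)-\P(M_n>u)\big)\,du=\E f(M_n')-\E f(M_n)\le C_{1,\eps}\,\varrho .
\]
Taking the supremum over $f$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{homog}.}~~We use Lemma \ref{pair} with the $\lambda$ of the theorem, with $\eta=\eps/2$, and with $B=\{(i,j):r_{ij}\le-\eps\}$, which we may assume nonempty. Each permutation in the group is induced by an orthogonal map of $H$. These maps preserve $h_B$, and hence the law of $V=\nabla h_B(g)$.

Let $V'$ be an independent copy of $V$, and let $O$ be the map induced by an independent uniform element of the group. The density $\psi$ of $g'-\lambda V$ with respect to the standard normal law satisfies
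\[
\E\psi(g)^2=\E e^{\lambda^2\ip V{V'}}=\E e^{\lambda^2\ip V{OV'}}\le\max_{i,j}\E e^{\lambda^2\ip{v_i}{Ov_j}}=\frac1n\sum_je^{\lambda^2r_{1j}}\le2 .
\]
The first inequality holds because $V$ and $V'$ are convex combinations of the $v_i$, and the last equality holds by transitivity. By \eqref{conc},
\[
\Delta=\operatorname{Cov}\big(M(g),\psi(g)\big)\le1 .
\]
Lemma \ref{pair} and $\lambda\ge8/\eps$ now give $\E D_B(g)\ge\lambda\eps^2/16-\eps/4\ge2a$. As $D_B$ is $2$-Lipschitz, \eqref{conc} yields $\P(D_B(g)\le a)\le e^{-a^2/8}$. \qed

\end{document}
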